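# The shortest time course from which spatial independence can be tested

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $R$ regions are observed at $T$ time points, and that each region has its own unknown distribution and serial dependence. We determine how large $T$ must be for spatial dependence to be distinguishable from such heterogeneity. If the successive maps are $m$-dependent, the answer is exactly $3m+4$; for independent maps it is four. With $3m+3$ time points, there are fields whose spatial Bergsma index $S_B$ is bounded away from zero and against which no test has power above its level, however many regions are observed. With $3m+4$ time points, Bergsma's covariance is, up to a constant, the expected product of two scores that have mean zero for every stationary series. This yields a test whose finite sample level requires only stationarity. For row-standardized contiguity matrices and weakly spatially dependent alternatives, the minimax separation rate is $(m+1)/(T\sqrt R)$ for every $T\ge 3m+4$. A rank test attains the same threshold. Under geometric mixing, the shortest time course that detects $S_B\ge R^{-\gamma}$, $0<\gamma<1/2$, has length of order $\log R$.

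**Keywords:** Bergsma's correlation, spatial association measure, short panel, serial dependence, unobserved heterogeneity, minimax testing.

**AMS Subject classification:** Primary 62H20; Secondary 62G10, 62H11, 62M10, 62M30.

## 1 Introduction

The classical spatial association measures of Moran (1950), Geary (1954) and Cliff and Ord (1972) are used to test for *spatial randomness*. A rejection has two possible causes: the regions may be dependent, or they may be independent with different distributions. This is the old problem of true and apparent contagion (Feller, 1943; Bartlett, 1964). One map cannot settle it, since any map can be produced by independent regions with suitable distributions. One must either restrict the heterogeneity, as Park and Jung (2026) do for unknown means, or observe several maps.

Kappara, Bose and Bhattacharjee (2023) take the second route. They introduce an index $S_B$, a proximity-weighted average of the correlations of Bergsma (2006), for testing *spatial independence* from short time courses. Their limit theorems keep $R$ fixed, let $T\to\infty$, and assume that the maps are i.i.d. They name temporal dependence as an unresolved case. It thus remains to ask how short a time course can be when the regions are numerous, heterogeneous and serially dependent.

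Existing tests cover parts of this setting. The test of Pesaran (2021) allows fixed $T$, but it excludes serial correlation and sums signed linear correlations. Baltagi, Kao and Peng (2016) and Hounyo, Kao and Kim (2026) allow serial correlation of a restricted form and let $T$ grow. Yao, Zhang and Shao (2018) detect nonlinear dependence from i.i.d. observations. The shift test of Harris (2020) compares two series under stationarity alone; see also Yuan and Shou (2024) and Yao and Zhou (2026). At level $\alpha$, it needs about $2/\alpha$ time points.

The number four is familiar for i.i.d. samples. Distance covariance has an unbiased estimator based on four observations (Székely and Rizzo, 2014), and four-point rank patterns characterize independence (Yanagimoto, 1970; Král' and Pikhurko, 2013). McCormack (2025) studies the least sample size that admits an unbiased test. These results concern serially independent data from a single distribution.

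We show that $3m+4$ time points are necessary and sufficient to separate $m$-dependent fields with $S_B$ bounded away from zero from *all* collections of independent stationary series. The null hypothesis carries no mixing, ergodicity or homogeneity assumption. This generality costs no time points, and it changes the optimal rate by at most a constant factor.

In Section 2 we define the index and the hypotheses. In Section 3 we construct the test statistic and study it under independence and under dependence. Section 4 contains the main results: the exact threshold (Theorem 4) and the minimax rate (Theorem 5).

## 2 Methods and Materials

### 2.1 Spatial association statistics

Let $W=((w_{ij}))$ be a nonnegative **spatial proximity matrix** with zero diagonal and $S_0=\sum_{i,j}w_{ij}>0$. Put
$$p_{ij}=\frac{w_{ij}+w_{ji}}{2S_0},\qquad P=((p_{ij})),\qquad \|P\|^2=\sum_{i,j}p_{ij}^2 .$$
We say that $W$ has **degree at most $D$** if each row of $P$ has at most $D$ nonzero entries. If $W$ is also row-standardized, then
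$$(DR)^{-1/2}\le\|P\|\le R^{-1/2}. \tag{2.1}$$

The edges of a graph of degree at most $D$ can be split greedily into at most $2D$ matchings. Hence there are matchings $M_1$ and $M_2$ with
$$2\sum_{e\in M_1}p_e\ge\frac1{2D},\qquad \sum_{e\in M_2}p_e^2\ge\frac{\|P\|^2}{4D}. \tag{2.2}$$

### 2.2 A measure of independence

Except in Section 3.3, observations take values in $[0,1]$. Real data can be brought to this form by a fixed strictly increasing map, which preserves stationarity and independence.

Let $(X_k,Y_k)$ be i.i.d. copies of $(X,Y)$. Bergsma's covariance $\kappa=\kappa(X,Y)$ is given by
$$4\kappa=\mathbb E|X_1-X_2||Y_1-Y_2|-2\,\mathbb E|X_1-X_2||Y_2-Y_3|+\mathbb E|X_1-X_2||Y_3-Y_4|. \tag{2.3}$$
For random vectors and Euclidean norms, the right side is the squared distance covariance. It is nonnegative, and it vanishes only under independence (Székely, Rizzo and Bakirov, 2007).

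Let $\phi(x)=1_{[0,x)}\in L^2[0,1]$. Since $|x-y|=\|\phi(x)-\phi(y)\|^2$, we also have
$$\kappa(X,Y)=\|\mathrm{Cov}(\phi(X),\phi(Y))\|_{HS}^2. \tag{2.4}$$
Bergsma's correlation is $\rho=\kappa(X,Y)/\sqrt{\kappa(X,X)\kappa(Y,Y)}$. For $\{0,1\}$-valued variables, $\kappa$ is the squared covariance and $\rho$ is the squared Pearson correlation.

### 2.3 The hypotheses

A **field** is an array $(X_{it}:1\le i\le R,\ t\in\mathbb Z)$, observed for $1\le t\le T$. The vector $(X_{1t},\dots,X_{Rt})$ is the **map** at time $t$. The null class $\mathcal N$ consists of all fields whose $R$ series are mutually independent and strictly stationary. Their laws are otherwise arbitrary, and they may all differ.

For a stationary sequence of maps, write $\kappa_{ij}=\kappa(X_{i1},X_{j1})$ and $\rho_{ij}=\rho(X_{i1},X_{j1})$, and let
$$S_B=\sum_{i,j}p_{ij}\rho_{ij},\qquad S_\kappa=\sum_{i,j}p_{ij}\kappa_{ij}.$$
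The field is **$m$-dependent** if, for every $t$, the maps up to time $t$ are independent of the maps after time $t+m$.

When $T$ is fixed, the information must come from averaging over space, so the alternatives need a bound on spatial dependence. Indeed, take fair bits that are all equal at a random fraction $c$ of the times and independent at the other times. Then $S_B=c^2$, yet the law of the data is within total variation distance $cT$ of a null law, whatever $R$ is.

We call a field **$\Lambda$-regular** if
$$\mathbb V\Big(\sum_{i,j}p_{ij}u_iv_j\Big)\le\Lambda^2\|P\|^2 \tag{2.5}$$
whenever $u_i$ and $v_i$ are functions of the $i$th observed time course, with mean zero and absolute value at most one.

**Lemma 1.** *(a) A field that consists of independent clusters of at most two regions is $3$-regular.*

*(b) Suppose that the $i$th time course is a function of a vector $\xi_i$, where $(\xi_1,\dots,\xi_R)$ is Gaussian with covariance eigenvalues in $[\lambda_-,\lambda_+]$, $\lambda_->0$. Then the field is $2\lambda_+/\lambda_-$-regular.*

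*Proof.* (a) The covariance of $u_iv_j$ and $u_kv_l$ is zero unless $\{i,j\}$ and $\{k,l\}$ meet the same set of clusters. This relation divides the ordered pairs into classes of size at most eight. By Cauchy–Schwarz, the variance is at most $8\|P\|^2$.

(b) Put $c=\lambda_+/\lambda_-$. We use the Gaussian inequality (cf. Amit, 1996)
$$\mathbb V(F)\le c\sum_i\mathbb E\,\mathbb V(F\mid \xi_j,\ j\ne i). \tag{2.6}$$
It holds for linear $F$, because the conditional covariance of $\xi_i$ is at least $\lambda_-I$. Thus $\sum_i(I-\Pi_i)\succeq c^{-1}I$ on the first Wiener chaos, where $\Pi_i$ is conditional expectation given $(\xi_j)_{j\ne i}$. On the $k$th chaos this conditional expectation acts as $\Pi_i^{\otimes k}\preceq\Pi_i\otimes I$. This proves (2.6) in general.

For $F=\sum p_{ij}u_iv_j$, the terms that involve region $i$ are $u_i(Pv)_i+v_i(Pu)_i$. Hence
$$\mathbb V(F)\le 2c\sum_i\mathbb E\{(Pv)_i^2+(Pu)_i^2\}.$$
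By (2.6) again, $\mathbb E(Pv)_i^2\le c\sum_jp_{ij}^2$, and likewise for $u$. So $\mathbb V(F)\le4c^2\|P\|^2$. ∎

Part (b) covers the Gaussian spatial autoregressive and moving average models with $|\theta|\,\|W\|_{op}$ bounded below one. The innovations may have any temporal spectral density bounded away from zero and infinity, and each region may be transformed in its own way.

Fix $0<\alpha\le1/4$, $\Lambda\ge3$ and $0<\kappa_0\le1/32$. The alternative class $\mathcal A_m(\epsilon)$ consists of all stationary, $m$-dependent, $\Lambda$-regular fields with $\min_i\kappa_{ii}\ge\kappa_0$ and $S_B\ge\epsilon$. Such fields satisfy $S_\kappa\ge\kappa_0S_B$.

The **minimax separation** $\epsilon^*(T,m,W)$ is the infimum of those $\epsilon$ for which some test, possibly randomized, has level $\alpha$ on $\mathcal N$ and power at least $1-\alpha$ on $\mathcal A_m(\epsilon)$.

## 3 The four-point measure of association

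Let $T\ge4$ and $L=\lfloor (T-1)/3\rfloor$. For a series $x$, write $x^{(k)}=x_{1+(k-1)L}$ for $1\le k\le4$, and define
$$u(x)=|x^{(2)}-x^{(3)}|-|x^{(1)}-x^{(2)}|,\qquad v(x)=|x^{(2)}-x^{(3)}|-|x^{(3)}-x^{(4)}|. \tag{3.1}$$
Both scores lie in $[-1,1]$. The usual estimates of $\kappa$ centre the distances by averaging over all pairs of times, which relies on exchangeability. The scores (3.1) compare only distances at the *same* lag.

**Lemma 2.** *(a) For every stationary series $X$, $\mathbb Eu(X)=\mathbb Ev(X)=0$.*

*(b) If $(X,Y)$ is stationary and $m$-dependent, and $T\ge3m+4$, then*
$$\mathbb E[u(X)v(Y)]=4\kappa(X_1,Y_1).$$

*Proof.* The three distances in (3.1) have the same law, which gives (a). In (b) we have $L\ge m+1$, so the four pairs $(X^{(k)},Y^{(k)})$ are i.i.d. Expand $u(X)v(Y)$. One product shares two time points, two products share one time point and carry a minus sign, and one product shares none. Their expectations add up to (2.3). ∎

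Let $u_i$ and $v_i$ be the scores of region $i$, and put $g_{ij}=u_iv_j+u_jv_i$. Our statistic is
$$G=\sum_{i,j}p_{ij}u_iv_j=\sum_{i<j}p_{ij}g_{ij}.$$
It has the form of a bivariate Moran statistic. By Lemma 2, $G/4$ is unbiased for $S_\kappa$ whenever $T\ge3m+4$, and its computation does not require $m$.

### 3.1 Distribution of $G$ under spatial independence

Put $\hat\sigma^2=\sum_{i<j}p_{ij}^2g_{ij}^2$ and $\sigma^2=\mathbb E\hat\sigma^2$.

**Theorem 1.** *For every $T\ge4$, every $W$ and every field in $\mathcal N$, we have $\mathbb EG=0$ and $\mathbb EG^2=\sigma^2\le2\|P\|^2$. Hence the test that rejects when*
$$G>\sqrt{2/\alpha}\,\|P\| \tag{3.2}$$
*has level $\alpha$. Along any sequence of null fields with $\|P\|_{op}\|P\|/\sigma^2\to0$,*
$$G/\hat\sigma\xrightarrow{D}N(0,1).$$

*Proof.* The vectors $(u_i,v_i)$ are independent and centred. So $g_{ij}$ has conditional mean zero given either region, and the $g_{ij}$ are orthogonal. As $|g_{ij}|\le2$, the moment statements follow. Chebyshev's inequality gives the level.

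For the limit we use Proposition 3.2 of de Jong (1987). It states that a sum $\sum_{i<j}H_{ij}$ of such degenerate functions of independent variables, with variance $\sigma^2$, is asymptotically normal if the three sums
$$\sum\mathbb EH_{ij}^4,\qquad \sum\mathbb EH_{ij}^2H_{ik}^2,\qquad \sum\mathbb EH_{ij}H_{jk}H_{kl}H_{li},$$
taken over distinct indices, are $o(\sigma^4)$. Here $|H_{ij}|\le2p_{ij}$, so each sum is at most
$$16\,\mathrm{tr}P^4\le16\|P\|_{op}^2\|P\|^2=o(\sigma^4).$$

Terms of $\hat\sigma^2$ on disjoint edges are independent. Therefore $\mathbb V(\hat\sigma^2)\le C\sum_i(\sum_jp_{ij}^2)^2\le C\,\mathrm{tr}P^4$, and $\hat\sigma/\sigma\to1$ in probability. ∎

For row-standardized $W$ of bounded degree, the condition holds as $R\to\infty$ if the $\mathbb Eg_{ij}^2$ of neighbouring regions are bounded away from zero. The length $T$ may stay equal to four.

### 3.2 Behaviour of $G$ under spatial dependence

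For a stationary bivariate series, the $\beta$-mixing coefficient at lag $h$ is the total variation distance between the joint law of its parts at times $\le0$ and $\ge h$ and the product of their laws. Let $\beta(h)$ be the largest such coefficient among the pairs of regions with $p_{ij}>0$.

**Theorem 2.** *The test (3.2) has power at least $1-\alpha$ against every stationary $\Lambda$-regular field with*
$$4S_\kappa\ge6\beta(L)+(\sqrt2+\Lambda)\|P\|/\sqrt\alpha .$$
*The term $\beta(L)$ vanishes if the field is $m$-dependent and $T\ge3m+4$.*

*Proof.* For each pair of neighbouring regions, the law at the four selected times is within total variation distance $3\beta(L)$ of the law of four i.i.d. copies. Since $|u_iv_j|\le1$, the calculation in Lemma 2 gives $\mathbb EG\ge4S_\kappa-6\beta(L)$. By Lemma 2(a) and (2.5), $\mathbb V(G)\le\Lambda^2\|P\|^2$. Now apply Chebyshev's inequality. ∎

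### 3.3 A version based on ranks

Four time points also suffice without any restriction on the scales or tails of the regions. Let $I_{a;bc}$ indicate that $x^{(a)}$ lies strictly between $x^{(b)}$ and $x^{(c)}$. Let $J_{ab|cd}$ indicate that $x^{(a)}$ and $x^{(b)}$ lie both below, or both above, the other two values. Define
$$u^*=I_{1;23}-I_{2;34},\qquad v^*=J_{12|34}-J_{14|23},\qquad G^*=\sum_{i,j}p_{ij}u_i^*v_j^* .$$

For four i.i.d. pairs, $\mathbb E[v^*(X)v^*(Y)]$ is the sign covariance $\tau^*$ of Bergsma and Dassios (2014). With continuous marginals it is nonnegative, and it vanishes only under independence (Yanagimoto, 1970; Drton, Han and Shi, 2020).

Put $\zeta^2=\sum_i(\sum_jp_{ij})^2$. Then $\|P\|\le\zeta$, and $\zeta\le\sqrt D\|P\|$ if $W$ has degree at most $D$.

**Theorem 3.** *The test that rejects when $G^*>\sqrt{2/\alpha}\,\zeta$ has level $\alpha$ for all independent stationary real series. If $T\ge3m+4$, its power is at least $1-\alpha$ against every stationary, $m$-dependent, $\Lambda$-regular field with continuous marginals and*
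$$\sum_{i,j}p_{ij}\tau^*_{ij}\ge2(\sqrt2+\Lambda)\zeta/\sqrt\alpha .$$

*Proof.* Stationarity gives $\mathbb Eu_i^*=0$. Under the null, $\mathbb E[u_i^*v_j^*u_k^*v_l^*]$ therefore vanishes unless $k=i$ or $(k,l)=(j,i)$. Thus $\mathbb E(G^*)^2\le\zeta^2+\|P\|^2\le2\zeta^2$, which gives the level.

Under the alternative, the four selected maps are i.i.d. and no region has ties. The score $v^*$ is unchanged by the permutations $(12)(34)$, $(13)(24)$ and $(14)(23)$ of the times. In $\mathbb E[u^*(X)v^*(Y)]$ we may therefore replace $u^*$ by its average over this group of order four.

For any division of the times into two pairs,
$$I_{a;cd}+I_{b;cd}+I_{c;ab}+I_{d;ab}=2(1-J_{ab|cd}),$$
because the left side is $0$ for separated pairs and $2$ for crossing or nested pairs. The average of $u^*$ is consequently
$$\tfrac12(1-J_{14|23})-\tfrac12(1-J_{12|34})=\tfrac12v^*.$$
Hence $\mathbb EG^*=\frac12\sum p_{ij}\tau_{ij}^*$. Exchangeability gives $\mathbb Ev_j^*=0$, so (2.5) applies. Chebyshev's inequality completes the proof. ∎

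## 4 The shortest time course

### 4.1 The exact threshold

Unknown heterogeneity produces mixtures of laws. The next theorem says exactly when such a mixture can imitate spatial dependence.

**Theorem 4.** *(a) Let $T\ge3m+4$. Suppose that a mixture of stationary $m$-dependent fields gives the $T$ maps the same law as a mixture of fields in $\mathcal N$. Then, for almost every field in the first mixture, $X_{11},\dots,X_{R1}$ are mutually independent.*

*(b) Let $T\le3m+3$, let $W$ have degree at most $D$, and put*
$$\epsilon_m=\frac{1}{2D\{2e(m+1)\}^4}.$$
*There are a finite mixture of fields in $\mathcal A_m(\epsilon_m)$ and a finite mixture of $m$-dependent fields in $\mathcal N$ that give the $T$ maps the same law. Consequently, for every $R$, every level $\alpha$ test has power at most $\alpha$ against some field in $\mathcal A_m(\epsilon_m)$.*

*Proof.* (a) Lemma 2 holds, with the same proof, for vector series and Euclidean norms. Apply it to the series of region $i$ and the vector series of regions $1,\dots,i-1$. The expected product of their scores is zero for every null field. Under the first mixture it is the average of a squared distance covariance, which must therefore vanish almost surely. So $X_{i1}$ is independent of $(X_{11},\dots,X_{i-1,1})$ for each $i$.

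(b) We first treat two regions. We use the values $\pm1$, to be recoded as $0$ and $1$.

Let $0<b\le1/(m+1)$, and let $B_t$ be i.i.d. Bernoulli$(b)$. Call time $t$ *marked* if
$$B_t=1,\qquad B_{t+1}=\dots=B_{t+m}=0.$$
The marks form a stationary $m$-dependent sequence, and any two marks are more than $m$ apart. (For such hard-core processes, see Holroyd and Liggett, 2016.) A time is marked with probability $2a$, where
$$a=\tfrac12b(1-b)^m\in[\,b/(2e),\,1/2\,].$$

*The dependent laws.* Fix signs $s,s'\in\{\pm1\}$. Give each mark to $X$ or to $Y$ by an independent fair coin. Set $X_t=s$ at the marks given to $X$, and $Y_t=s'$ at the marks given to $Y$. Fill every other entry with an independent fair sign. Call the resulting law $Q_{ss'}$. It is stationary and $m$-dependent.

Call a list of times *separated* if any two of its entries differ by more than $m$; in particular, no time is repeated. A product of observations has nonzero conditional mean, given the marks and their assignment, only if none of its factors is a fair sign. Thus, for $A,A'\subseteq\{1,\dots,T\}$,
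$$\mathbb E_{Q_{ss'}}\Big[\prod_{t\in A}X_t\prod_{t\in A'}Y_t\Big]=(as)^{|A|}(as')^{|A'|} \tag{4.1}$$
if the combined list of $A$ and $A'$ is separated. Otherwise the expectation is zero.

In particular $\mathbb EX_t=as$, $\mathbb EY_t=as'$ and $\mathbb EX_tY_t=0$. Therefore
$$\rho(X_t,Y_t)=\frac{a^4}{(1-a^2)^2}\ge a^4. \tag{4.2}$$
After recoding, each region has $\kappa(X_t,X_t)=\{(1-a^2)/4\}^2\ge9/256>1/32$.

Now average (4.1) over the four choices of $(s,s')$. Only terms with both $|A|$ and $|A'|$ even survive. Since $T\le3m+3$, a separated list has at most three entries. So the only nonzero nonconstant moments of the average law are
$$\mathbb E[X_tX_{t'}]=\mathbb E[Y_tY_{t'}]=a^2,\qquad |t-t'|>m. \tag{4.3}$$

*The independent laws.* Let $U$ be the law of i.i.d. fair signs. Let $N_s$ be the law of a single series that equals $s$ at every mark and is an independent fair sign elsewhere. Under $N_s$, the product over $A$ has mean $(2as)^{|A|}$ if $A$ is separated, and mean zero otherwise. Hence the mixture
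$$\tfrac12\,U\otimes U+\tfrac18\sum_{s=\pm1}\big(N_s\otimes U+U\otimes N_s\big) \tag{4.4}$$
also has (4.3) as its only nonzero nonconstant moments. These moments determine a law on $\{\pm1\}^{2T}$. Thus (4.4) equals $\frac14\sum_{s,s'}Q_{ss'}$ on the observed window.

*The whole map.* Take $b=1/(m+1)$ and the matching $M_1$ of (2.2). For each matched pair, choose independently one of the four laws $Q_{ss'}$. Give the unmatched regions the law $U$, and make all these clusters independent. Every field obtained is $3$-regular by Lemma 1(a), and has $S_B\ge a^4/(2D)\ge\epsilon_m$ by (4.2).

Choosing instead a component of (4.4) for each pair gives a mixture of $m$-dependent null fields with the same observed law. The average power of any test under the first mixture thus equals its average size under the second. ∎

For $m=0$ the example is simple. At each time, one of the two regions shows its own fixed sign and the other tosses a coin. This pair has $\rho=1/9$, yet three observations of each of any number of such pairs cannot reveal the dependence.

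Adding independent uniform noise on $(0,1)$ to the $\pm1$ values gives an example with continuous marginals. The matched pairs remain dependent, so their $\tau^*$ is at least a positive constant depending only on $m$. The threshold in Theorem 3 is therefore exact as well.

### 4.2 The minimax rate

**Theorem 5.** *Let $T\ge3m+4$.*

*(a) There is a constant $C_\alpha$, depending only on $\alpha$, such that for every $W$,*
$$\epsilon^*(T,m,W)\le\frac{C_\alpha\Lambda}{\kappa_0}\,\frac{m+1}{T}\,\|P\|.$$

*(b) If $W$ has degree at most $D$, then*
$$\epsilon^*(T,m,W)\ge\frac1{96\sqrt D}\,\frac{m+1}{T}\,\|P\|.$$
*This remains true if the null class is reduced to its $m$-dependent members.*

For row-standardized $W$ of bounded degree, (2.1) and Theorems 4 and 5 give
$$\epsilon^*(T,m,W)\asymp\frac{m+1}{T\sqrt R}\quad\text{if }T\ge3m+4,\qquad\qquad \epsilon^*(T,m,W)\ge\epsilon_m\quad\text{if }T\le3m+3 .$$
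The implied constants do not depend on $R$, $T$ or $m$.

*Proof of (a).* For short records we use Theorem 2. For long records we apply the shift test of Harris (2020) across random divisions of the regions.

Retain every $(m+1)$th map. This leaves $n=\lceil T/(m+1)\rceil$ maps, which are i.i.d. under the alternative. Put
$$H=\Big\lceil\frac{\log(2/\alpha)}{\log(3/2)}\Big\rceil,\qquad K=\lceil H/\alpha\rceil,\qquad q=\Big\lfloor\frac{n}{2(2K+1)}\Big\rfloor .$$
If $q\le1$, then $T/(m+1)<4(2K+1)$, and Theorems 1 and 2 give the bound. Assume now that $q\ge2$, so that $q\ge n/\{4(2K+1)\}$.

*The test.* From the retained times form $2K+1$ consecutive windows of length $2q$, indexed by $-K\le s\le K$. Let $x_1,\dots,x_{2q}$ be the values of region $i$ in window $s$. Set
$$Y^s_{it}=\phi(x_{2t-1})-\phi(x_{2t}),\qquad z^s_{i,tt'}=\langle Y^s_{it},Y^s_{it'}\rangle\in[-1,1].$$
For a set $A$ of regions, define
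$$V_s(A)=\binom q2^{-1}\sum_{t<t'}\ \sum_{i\in A,\,j\notin A}p_{ij}\,z^0_{i,tt'}\,z^s_{j,tt'} .$$
Draw $H$ independent uniformly random sets $A$. Reject if, for at least one of them,
$$V_0(A)>\max_{0<|s|\le K}V_s(A).$$

*Level.* Fix $A$, and extend the definition of $V_s(A)$ to all $s\in\mathbb Z$. Under the null, the series outside $A$ are jointly stationary and independent of those in $A$. Hence $(V_s(A))_{s\in\mathbb Z}$ is stationary.

Among $K+1$ consecutive indices, at most one can strictly exceed all other values within distance $K$ of it. Index zero therefore does so with probability at most $1/(K+1)$. The level is at most $H/(K+1)\le\alpha$.

*Power.* The quantity $S(A)=\sum_{i\in A,j\notin A}p_{ij}\kappa_{ij}$ lies in $[0,S_\kappa/2]$ and has mean $S_\kappa/4$ over $A$. So $S(A)\ge S_\kappa/8$ with probability at least $1/3$. With probability at least $1-\alpha/2$, one of the $H$ sets has this property. Condition on the sets, and fix such an $A$.

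For each $s$, $V_s$ is the $U$-statistic with kernel $\langle\Psi_t,\Psi_{t'}\rangle$ based on the i.i.d. vectors
$$\Psi_t=\big(\sqrt{p_{ij}}\;Y^0_{it}\otimes Y^s_{jt}\big)_{i\in A,\,j\notin A}.$$
Let $\mu$ and $\Sigma$ be their mean and covariance operator. For $s\ne0$, we have $\mu=0$. For $s=0$, (2.4) gives
$$\eta:=\mathbb EV_0=\|\mu\|^2=4S(A)\ge S_\kappa/2.$$

The scores $z$ have mean zero, so (2.5) bounds the variance of the kernel:
$$2\langle\mu,\Sigma\mu\rangle+\|\Sigma\|_{HS}^2\le\Lambda^2\|P\|^2 .$$
Put $y=\Lambda\|P\|/(q\eta)$. Since $\langle\mu,\Sigma\mu\rangle\le\|\mu\|^2\|\Sigma\|_{HS}$, we obtain for every $s$
$$\mathbb V(V_s)=\frac4q\langle\mu,\Sigma\mu\rangle+\frac{2\|\Sigma\|_{HS}^2}{q(q-1)}\le4\eta^2(y+y^2).$$

By Chebyshev's inequality, all $2K+1$ statistics are at distance less than $\eta/2$ from their means, except with probability at most $16(2K+1)(y+y^2)$. On that event the test rejects. The exceptional probability is at most $\alpha/2$ once $S_\kappa\ge C_\alpha\Lambda\|P\|/n$. Since $S_\kappa\ge\kappa_0S_B$, this proves (a). ∎

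*Proof of (b).* We use the second moment method (see Ingster and Suslina, 2003). The fields are chosen so that $T$ maps carry only as much information as about $T/(m+1)$ independent ones.

Let $\ell=\lfloor m/2\rfloor+1$ and $k(t)=(\ell-|t|)_+/\ell^2$. The Fourier transform of $k$ lies in $[0,1]$. So, for $|r|\le1/2$, there are jointly Gaussian standard white noises $\xi,\xi'$ with
$$\mathrm{Cov}(\xi_t,\xi'_{t'})=r\,k(t-t').$$
Define
$$Z_t=\ell^{-1/2}\sum_{j=0}^{\ell-1}\xi_{t+j},\qquad X_t=1\{Z_t>0\},$$
and define $Z'_t$ and $Y_t$ in the same way from $\xi'$. All covariances of $(Z,Z')$ vanish beyond lag $2\ell-2\le m$. Thus $(X,Y)$ is stationary and $m$-dependent, and its two series are independent when $r=0$.

The correlation of $Z_t$ and $Z_t'$ is $r\ell^{-3}\sum_{|j|<\ell}(\ell-|j|)^2$, which has absolute value at least $2|r|/3$. The arcsine formula for Gaussian signs gives
$$\rho(X_t,Y_t)\ge\Big(\frac{4r}{3\pi}\Big)^2\ge\frac{r^2}6. \tag{4.5}$$

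The observations are functions of the noises at $N=T+\ell-1$ times. The $N\times N$ matrix $((k(t-t')))$ has eigenvalues $\lambda_j\in[0,1]$, with
$$\sum_j\lambda_j^2\le\nu:=N/\ell,\qquad 1\le\nu\le\frac{4T}{m+1}.$$
In its eigenbasis, the noises form independent normal pairs with correlations $r\lambda_j$. Their likelihood ratios $\mathcal L_r$ relative to $r=0$ therefore satisfy
$$\mathbb E_0[\mathcal L_r\mathcal L_{r'}]=\prod_j(1-rr'\lambda_j^2)^{-1}.$$
Using $-\log(1-x)\le x+x^2$ for $|x|\le1/4$, we get
$$\mathbb E_0\Big(\frac{\mathcal L_r+\mathcal L_{-r}}2\Big)^2\le e^{r^4\nu}\cosh(r^2\nu)\le e^{2r^4\nu^2}. \tag{4.6}$$

Take the matching $M_2$ of (2.2), and put $\omega^2=\sum_{e\in M_2}p_e^2$. Place independent copies of this construction on the matched pairs, with independent random signs for $r_e$ and
$$r_e^2=\frac{p_e}{4\omega\nu}\le\frac14.$$
Give the unmatched regions independent copies of $X$. Each resulting field is $3$-regular and has $\kappa_{ii}=1/16$. By (4.5), it has
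$$S_B\ge\frac{\omega}{12\nu}\ge\frac{(m+1)\|P\|}{96\sqrt D\,T}.$$

By (4.6), the likelihood ratio of the mixture, relative to the null field with all $r_e=0$, has second moment at most $e^{1/8}$. The total variation distance is thus at most $\frac12(e^{1/8}-1)^{1/2}<1/4$. A level $\alpha$ test has average power less than $\alpha+1/4<1-\alpha$. ∎

### 4.3 Geometrically mixing fields

Autoregressive fields are usually not $m$-dependent for any $m$. For geometrically mixing alternatives, the required length grows logarithmically.

**Corollary 1.** *Fix $0<\vartheta<1$ and $0<\gamma<1/2$, and let $W$ be row-standardized with bounded degree. In the definition of the alternative class, replace $m$-dependence by the condition $\beta(h)\le\vartheta^h$ for all $h\ge1$. As $R\to\infty$, the least $T$ for which $S_B\ge R^{-\gamma}$ can be detected with level $\alpha$ and power $1-\alpha$ is of order $\log R$.*

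*Proof.* If $T\ge C\log R$ for a suitable $C$, then $\beta(L)\le R^{-1/2}$. Theorem 2 and (2.1) give sufficiency.

For necessity, use the construction of Theorem 4(b) with $m=T$ and $b=\vartheta^T/\{4(T+1)\}$. Within a cluster, the observations at times $\le0$ and at times $\ge1$ share only $B_1,\dots,B_m$. Resampling these variables for the later observations makes the two parts independent, and changes them with probability at most $2mb$.

A pair of regions meets at most two clusters. Hence $\beta(h)\le4mb\le\vartheta^h$ for $h\le m$, and $\beta(h)=0$ for $h>m$. By (4.2), these undetectable fields have $S_B\ge(b/2e)^4/(2D)\ge c\,e^{-C'T}$. So $T$ must be at least a constant multiple of $\log R$. ∎

### 4.4 Spatial pairwise independence

The level of (3.2) uses only that any four of the series are independent. Pairwise independence is not enough for any test to be consistent at fixed $T$.

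**Proposition 1.** *Let $W$ have degree at most $D$. If the null class is enlarged to stationary fields whose series are only pairwise independent, then $\epsilon^*\ge1/(32DT^2)$ for all $R$ and $m$.*

*Proof.* Let $F_r$ be the law of a map of fair bits in which the pairs of $M_1$ have correlation $r$, and all clusters are independent. Put $c=1/(4T)$. The law $(F_c+cF_{-1})/(1+c)$ is pairwise independent. A sample of $T$ i.i.d. maps from it is within total variation distance $cT=1/4$ of a sample from $F_c$. The latter field is $3$-regular and has $S_B\ge c^2/(2D)$. ∎

The distinction also affects Theorem 2 of Kappara, Bose and Bhattacharjee (2023), whose limit law is stated under pairwise independence. Let $X_1,X_2,X_3$ be independent fair signs, and let $X_4=X_1X_2X_3$. The leading $U$-statistics for the pairs $(1,2)$ and $(3,4)$ then coincide, so their limits are not independent. That limit law requires a stronger assumption, such as independence of any four regions.

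## 5 Discussion

Spatial dependence can be separated from arbitrary stationary heterogeneity with $3m+4$ time points, and not with fewer. At this length the unnormalized index $S_\kappa$ can also be measured: $G/4$ is unbiased for it, with standard deviation at most $\Lambda\|P\|/4$. Below this length, Theorem 4(b) rules out uniformly consistent estimation. The test needs no temporal model and no residuals, and its level is unaffected by strong persistence.

Stationarity remains essential, so trends and common epidemic waves must be dealt with before the test is applied. The upper bounds hold for every proximity matrix, while our lower bounds match them only for bounded degree. The threshold (3.2) is conservative, and the studentized statistic of Theorem 1 is the natural choice when $R$ is large. We have not determined the best dependence of $\epsilon_m$ on $m$, or the constant in the logarithmic law of Corollary 1.

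## Appendix A: R code

The input is a $T\times R$ data matrix with entries in $[0,1]$ and an $R\times R$ proximity matrix. The output is the estimate $G/4$ and the studentized statistic $G/\hat\sigma$.

```r
four_point <- function(data, W) {
  L <- (nrow(data) - 1) %/% 3
  d <- abs(diff(data[1 + L * (0:3), ]))
  u <- d[2, ] - d[1, ]
  v <- d[2, ] - d[3, ]
  P <- (W + t(W)) / (2 * sum(W))
  A <- P * (outer(u, v) + outer(v, u))
  G <- sum(A) / 2
  c(S_kappa = G / 4, z = G / sqrt(sum(A^2) / 2))
}
```
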